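\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}.}
\newcommand{\done}{\hfill$\square$\medskip}

\title{A complete local expansion for the null distribution of the\\ rank-based Cram\'er-von Mises statistic for two samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the null distribution of the rank based two-sample statistic of Curry, Dang and Sang, which equals the two-sample Cram\'er-von Mises criterion. They derived its weak limit for sample sizes with $m/n\to1$. We expand each of its point probabilities to all orders. After division by the lattice span, the remainder is smaller than any prescribed power of $1/\min(m,n)$, with no condition on the ratio or on the common divisors of $m$ and $n$. The first order terms are obtained in closed form. As consequences we get a complete expansion of the distribution function including its discontinuous terms, the exact leading term of the error in the limit theorem, and a smooth approximation with error $O(\min(m,n)^{-2})$. For equal sample sizes no continuous approximation has an error of smaller order. The main step is a bound for the characteristic function over a whole period.
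\end{abstract}

\section{Introduction}
Suppose that $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are independent random samples from continuous distribution functions $F$ and $G$, and that $H_0:F=G$ is to be tested against $F\ne G$. Put $N=m+n$, and write $F_m$, $G_n$ and $H_N$ for the empirical distribution functions of the first, the second and the pooled sample. Curry, Dang and Sang \cite{CDS} proposed to reject for large values of
\begin{align}\label{T}
T=\frac{mn}{N}\Big\{&\frac1{mn}\sum_{i,j}|H_N(X_i)-H_N(Y_j)|-\frac1{2m^2}\sum_{i,j}|H_N(X_i)-H_N(X_j)|\nonumber\\
&-\frac1{2n^2}\sum_{i,j}|H_N(Y_i)-H_N(Y_j)|\Big\}.
\end{align}
Their main theorem \cite[Theorem 2.5]{CDS} says that under $H_0$, if $N\to\infty$ and $m/n\to1$, then
\begin{equation}\label{limit}
\frac{T-\E T}{\sqrt{\Var T}}\stackrel{d}{\longrightarrow}Z_\infty=\sqrt{45}\Big(\omega^2-\frac16\Big),\qquad
\omega^2=\sum_{k=1}^\infty\frac{\chi^2_{1k}}{\pi^2k^2},
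\end{equation}
with independent $\chi_1^2$ variables $\chi^2_{1k}$.

The statistic $T$ coincides with the criterion $T_c=\frac{mn}{N}\int(F_m-G_n)^2dH_N$; see Deb and Sen \cite{DS} and Lemma \ref{rep} below. The weak limit of $T_c$ is known, also for unbalanced samples, from Rosenblatt \cite{Ros}, Kiefer \cite{Kie} and Fisz \cite{Fis}. So removing the condition $m/n\to1$ from \eqref{limit} would give nothing new. Anderson \cite{And} found the mean and variance of $T_c$, and he and Burr \cite{Bur} compared exact small sample distributions with the limit numerically.

In this paper we describe the null distribution at the level of its single atoms. The statistic lives on a lattice whose span depends on the arithmetic of the sample sizes. The span is $m^{-2}$ if $n=m$, about $m^{-3}/2$ if $n=m+1$, and arbitrarily small in terms of $m$ if $n$ is large. We prove that one asymptotic series, in powers of $1/m+1/n$ and $1/N$, gives $P(T=x)$ at all lattice points and in all of these cases.

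The closest earlier results concern the one-sample Cram\'er-von Mises statistic, which has a density. G\"otze \cite{Got} expanded its distribution function. Bentkus and Zitikis \cite{BZ} and Bentkus, G\"otze and Zitikis \cite{BGZ} proved local limit theorems and local expansions, and Cs\"org\H{o} and Faraway \cite{CF} evaluated the first correction. For degenerate $U$-statistics of independent observations, Bentkus and G\"otze \cite{BG} obtained Kolmogorov bounds of order $1/n$, and Liu et al.\ \cite{Liu} recently found the sharp rates under a third moment. These bounds do not resolve atoms of size $n^{-2}$ or less. The expansions of Bickel and van Zwet \cite{BvZ} and Schneller \cite{Sch} for linear rank statistics, and of Bloznelis and G\"otze \cite{BlG} for finite population statistics, are expansions around a normal law. We know of no earlier local limit theorem or complete expansion for the two-sample criterion. The older literature on $\omega^2$-statistics, such as Borovskikh \cite{Bor}, was only partly accessible to us, and we claim no priority for the mere order of the error in \eqref{limit}.

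Our proof borrows three ideas. At low frequencies we use the polynomial method, which Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV,CGV} developed for random matrices. At higher frequencies we take second differences of the statistic, in the spirit of G\"otze's symmetrization \cite{Got}. We produce these differences by nested exchanges of blocks of ranks, which work at every scale. For very unequal sample sizes we add the classical estimate for quadratic Weyl sums \cite{Vau}.

The results are stated in Section \ref{main} and specialized to three sampling designs in Section \ref{ex}. Section \ref{sum} is a summary, and Section \ref{proofs} contains the proofs.

\section{Main Results}\label{main}
We assume $H_0$ throughout. Since $T$ is symmetric in the two samples, we take $m\le n$ unless stated otherwise. Put
\[
p=\frac mN,\qquad q=\frac nN,\qquad M=\frac{mn}{N}=Npq,
\]
so that $m/2\le M\le m$ and $N\ge4M$. Let $\ell=N/\gcd(2m,N)$ be the denominator of $2p$ in lowest terms, and define
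\begin{equation}\label{lattice}
h=\frac1{mn\ell},\qquad x_0=\frac{m(N+1)(2N+1)}{6nN},\qquad \Lambda=x_0+h\mathbb Z .
\end{equation}
By Lemma \ref{rep}, $T$ takes its values in $\Lambda$. Note that $1/(mnN)\le h\le 2/(nN)\le m^{-2}$.

Let $f$ and $V$ be the density and the distribution function of $\omega^2$. Recall that a Schwartz function is a smooth function which, together with all its derivatives, decreases faster than every power. Our main result is the following.

\begin{theorem}\label{local}
There are real Schwartz functions $f_{ab}$, $a,b\ge0$, not depending on $m$ and $n$, with $f_{00}=f$ and the following property. For all integers $r\ge1$ and $k\ge0$ there is a constant $C_{r,k}$ such that, for all $n\ge m\ge48$,
\begin{equation}\label{localeq}
\sup_{x\in\Lambda}\,(1+|x|)^k\,\Big|\frac{P(T=x)}{h}-\sum_{a+b<r}\frac{f_{ab}(x)}{M^aN^b}\Big|\le\frac{C_{r,k}}{m^r}.
\end{equation}
\end{theorem}

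\begin{remark}
We have not optimized the number $48$, but some lower bound on $m$ is needed. For $m=1$ every atom has $P(T=x)/h\ge n/2$.
\end{remark}

The coefficients are constructed as Fourier integrals
\begin{equation}\label{fab}
f_{ab}(x)=\frac1{2\pi}\int_{-\infty}^\infty e^{-itx}\Psi_{ab}(it)\,dt
\end{equation}
of functions $\Psi_{ab}(z)$ analytic in $\re z<1$. The first three of these functions are elementary.

\begin{theorem}\label{coef}
Let $s^2=-2z$, $A=s\coth s$ and $B=s/\sinh s$. Then $\Psi_{00}=B^{1/2}$, with the analytic branch equal to $1$ at $z=0$, and
\begin{align*}
\Psi_{10}&=\frac{\Psi_{00}}{288}\,\big(24-2s^2-7A-8B-9B^2\big),\\
\Psi_{01}&=\frac{\Psi_{00}}{288}\,\big(-24-10s^2-17A+32B+9B^2\big).
\end{align*}
\end{theorem}

Here $\Psi_{10}$ is the known one-sample correction \cite{Got,CF}, while $\Psi_{01}$ is particular to the two-sample problem.

Summing \eqref{localeq} over the lattice gives the distribution function to any accuracy. As in Esseen's expansion for sums of lattice variables \cite{Ess}, periodic terms appear. Let $V_{ab}(x)=\int_{-\infty}^xf_{ab}(y)\,dy$, let $\mathcal B_j$ be the Bernoulli polynomials, and let $\{y\}$ be the fractional part of $y$.

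\begin{theorem}\label{df}
For every integer $r\ge1$ there is a constant $C_r$ such that, for all $n\ge m\ge1$,
\[
\sup_{x\in\mathbb R}\Big|P(T\le x)-\sum_{a+b+2j<r}\frac{(-h)^j}{j!\,M^aN^b}\,\mathcal B_j\Big(\Big\{\frac{x-x_0}h\Big\}\Big)V_{ab}^{(j)}(x)\Big|\le\frac{C_r}{m^r}.
\]
In particular,
\begin{equation}\label{oneterm}
\sup_{x\in\mathbb R}\Big|P(T\le x)-V(x)-\Big(\frac1m+\frac1n\Big)V_{10}(x)-\frac1NV_{01}(x)\Big|\le\frac{C_2}{m^2}.
\end{equation}
\end{theorem}

We can now determine the error in \eqref{limit}, and also the smallest error that a continuous approximation can have. For $0\le\rho\le1/4$ define
\[
K_\rho(x)=V_{10}(x)+\rho V_{01}(x)+\Big(\frac1{16}+\Big(\rho-\frac38\Big)x\Big)f(x),\qquad \kappa(\rho)=\sup_x|K_\rho(x)|.
\]

\begin{theorem}\label{sharp}
The function $\kappa$ is continuous and strictly positive on $[0,1/4]$. Uniformly in $n\ge m\ge48$,
\begin{align}
\sup_x\Big|P\Big(\frac{T-\E T}{\sqrt{\Var T}}\le x\Big)-P(Z_\infty\le x)\Big|&=\kappa(pq)\Big(\frac1m+\frac1n\Big)+O(m^{-2}),\label{s1}\\
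\inf_{g\ \mathrm{continuous}}\ \sup_x|P(T\le x)-g(x)|&=\frac h2\big(\max f+O(m^{-1})\big),\label{s2}\\
\sum_{x\in\Lambda}\big|P(T=x)-P(|\omega^2-x|\le h/2)\big|&=O(m^{-1}).\label{s3}
\end{align}
\end{theorem}

By \eqref{s1}, matching the mean and variance does not remove the first order error for any allocation of the observations. By \eqref{s3}, the distribution of $T$ is close in total variation to that of $\omega^2$ rounded to the nearest point of $\Lambda$.

\section{Examples}\label{ex}
\emph{Equal sample sizes.} If $m=n$, then $h=n^{-2}$ and $1/M=4/N$. The correction in \eqref{oneterm} is $(4V_{10}+V_{01})/N$, and
\[
4\Psi_{10}+\Psi_{01}=\frac{\Psi_{00}}{32}\big(8-2s^2-5A-3B^2\big).
\]
This correction reduces the error from exact order $n^{-1}$ to order $n^{-2}$. By \eqref{s2}, the latter order is the best possible for a continuous approximation.

\emph{Coprime sample sizes.} If $\gcd(m,n)=1$, then $h\le2/(mnN)\le m^{-3}$. Theorem \ref{df} shows that the smooth function $\sum_{a+b\le2}M^{-a}N^{-b}V_{ab}$ has error $O(m^{-3})$. By \eqref{s2}, this order is again the best possible when $n/m$ is bounded. Thus adding one observation to a balanced design improves the attainable accuracy by a factor of order $m$.

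\emph{One very large sample.} If $n\to\infty$ with $m$ fixed, then $T$ tends to the one-sample statistic $m\int(F_m-F)^2dF$. Our constants do not depend on $n$. Hence Theorem \ref{df} contains, as a limiting case, the classical expansion $\sum_{a<r}m^{-a}V_{a0}+O(m^{-r})$ for that statistic.

\section{Summary}\label{sum}
We have expanded the point probabilities and the distribution function of the rank based Cram\'er-von Mises statistic to all orders, uniformly in the two sample sizes. The smooth part of the expansion depends on the sample sizes only through $1/m+1/n$ and $1/N$. Their arithmetic enters only through the lattice \eqref{lattice}. The results concern the univariate statistic under the null hypothesis, and we have not computed numerical values of the constants in the remainders.

\section{Proofs}\label{proofs}
The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $m$, $n$, $t$ or $x$. We write $\|y\|$ for the distance from $y$ to the nearest integer, and
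\[
\Phi_{m,n}(z)=\E e^{zT},\qquad\varphi(t)=\Phi_{m,n}(it).
\]
Let $R_1<\dots<R_m$ be the ranks of the first sample in the pooled sample. Put $\xi_j=1$ if $j$ is one of these ranks and $\xi_j=0$ otherwise. Then $\xi$ is uniformly distributed over the $0$--$1$ sequences of length $N$ with $m$ ones. Define
\[
S_k=\sum_{j\le k}(\xi_j-p),\qquad Q=\sum_{k=1}^NS_k^2 .
\]
The first lemma collects known representations (compare \cite{And,DS}). It does not require $m\le n$.

\begin{lemma}\label{rep}
We have $T=T_c=Q/(mn)$ and
\begin{equation}\label{ranks}
Q=\sum_{i=1}^m\Big[2p\binom{R_i}2-(2i-1)R_i\Big]+\frac{m^2(N+1)(2N+1)}{6N}.
\end{equation}
In particular $T\in\Lambda$ and $0\le T\le M$.
\end{lemma}

\pf{Lemma \ref{rep}} Since $\xi_j/m-(1-\xi_j)/n=(\xi_j-p)/M$, definition \eqref{T} reads
\[
T=-\frac1{2mn}\sum_{i,j}|i-j|(\xi_i-p)(\xi_j-p).
\]
Write $|i-j|$ as the number of $k$ with $\min(i,j)\le k<\max(i,j)$. As $S_N=0$, the double sum equals $2\sum_kS_k(S_N-S_k)=-2Q$. At the $k$th pooled order statistic, $F_m-G_n=S_k/M$. So $T_c=Q/(mn)$ too, and $T\le M$.

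Next, $S_k=s_k-pk$ with $s_k=\sum_iI(R_i\le k)$, and $s_k^2=\sum_i(2i-1)I(R_i\le k)$. Therefore
\[
\sum_ks_k^2=m^2(N+1)-\sum_i(2i-1)R_i,\qquad 2p\sum_kks_k=m^2(N+1)-2p\sum_i\binom{R_i}2 .
\]
This gives \eqref{ranks}. The sum over $i$ in \eqref{ranks} belongs to $\ell^{-1}\mathbb Z$, so $T\in\Lambda$. \done

The next five lemmas lead to bounds for $\varphi$ on $[-\pi/h,\pi/h]$. We use the variable $\theta=t/(\pi mn)$. Then $\varphi(t)=\E e^{i\pi\theta Q}$, and $|t|\le\pi/h$ means $|\theta|\le\ell$. Let $P^*$ and $\E^*$ refer to the model in which the $\xi_j$ are independent Bernoulli variables with mean $p$.

\begin{lemma}\label{compare}
If $g\ge0$ is a function of a fixed set of at most $N/2$ coordinates of $\xi$, then $\E g\le C\,\E^*g$.
\end{lemma}

\pf{Lemma \ref{compare}} Let $J$ be the set of coordinates. The law of $\xi$ is $P^*$ conditioned on $\sum\xi_j=m$. So the likelihood ratio of $(\xi_j)_{j\in J}$ is at most
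\[
\max_kP^*\Big(\sum_{j\notin J}\xi_j=k\Big)\Big/P^*\Big(\sum_{j=1}^N\xi_j=m\Big).
\]
The numerator is at most $C/\sqrt M$, by Fourier inversion and $|q+pe^{iy}|\le\exp(-2pq\sin^2(y/2))$. The denominator is at least $c/\sqrt M$ by Stirling's formula. \done

\begin{lemma}\label{blocks}
For every real $t$,
\[
|\varphi(t)|\le C\exp\big(-c\min\big(m,\sqrt{mn\|\theta\|}\big)\big).
\]
\end{lemma}

\pf{Lemma \ref{blocks}} Let $L$ be a positive integer. In $\{1,\dots,N\}$ choose $\lfloor N/(8L)\rfloor$ disjoint windows, each made of four consecutive blocks of length $L$. Consider one window, and let $n_1,\dots,n_4$ be the numbers of ones in its blocks. Put $D=n_4-n_1$ and $D'=n_3-n_2$. Let $\sigma$ exchange the contents of blocks 1 and 4, and let $\tau$ exchange those of blocks 2 and 3, keeping the order within each block. These maps preserve the law of $\xi$, and they change $S_k$ only for $k$ in the window.

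Since $\sigma$ and $\tau$ act on disjoint sets of coordinates,
\[
S_k(\sigma^a\tau^b\xi)=S_k(\xi)+aA_k+bA'_k,\qquad a,b\in\{0,1\},
\]
for numbers $A_k,A_k'$ depending on $\xi$. Here $A'_k=0$ outside blocks 2 and 3, and $A_k=D$ on these two blocks. Moving a one to the left by $L$ places increases $\sum_kS_k$ by $L$, so $\sum_kA'_k=LD'$. Hence
\begin{equation}\label{second}
Q(\sigma\tau\xi)-Q(\sigma\xi)-Q(\tau\xi)+Q(\xi)=2\sum_kA_kA'_k=2LDD'.
\end{equation}
If $z_1,\dots,z_4$ have modulus one and average $w$, then
\[
\Big|\frac{z_1z_4}{z_2z_3}-1\Big|^2\le\Big(\sum_j|z_j-w|\Big)^2\le4\sum_j|z_j-w|^2=16(1-|w|^2).
\]
By \eqref{second}, the average of the four numbers $\exp(i\pi\theta Q(\sigma^a\tau^b\xi))$ therefore has modulus at most $1-\frac18\sin^2(\pi\beta LDD')$, where $\beta=\|\theta\|$.

Now average over independent exchanges in all windows. The changes of $Q$ caused by different windows add, so for fixed $\xi$ this average factorizes. The resulting bound depends on at most $N/2$ coordinates, and the windows are independent under $P^*$. Lemma \ref{compare} gives
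\begin{equation}\label{prod}
|\varphi(t)|\le C\Big(1-\frac18\E^*\sin^2(\pi\beta LDD')\Big)^{\lfloor N/(8L)\rfloor}.
\end{equation}
Under $P^*$, the variables $D$ and $D'$ are independent, and each is a difference of two independent binomial $(L,p)$ variables. We may assume $\beta>0$. It remains to choose $L$.

First let $\beta\le p/100$. Then $(100\beta p)^{-1/2}\ge1/p\ge2$, and we take $L=\lceil(100\beta p)^{-1/2}\rceil$. The variance $\nu=2Lpq$ of $D$ satisfies $1\le Lp\le\nu\le2Lp$, and $\E^*D^4\le\nu+3\nu^2\le4\nu^2$. The number $\varepsilon=\pi\beta L\nu$ lies in $[0.03,0.15]$. From $\sin^2y\ge y^2-y^4/3$ we get
\[
\E^*\sin^2(\pi\beta LDD')\ge\varepsilon^2-\tfrac{16}3\varepsilon^4\ge c .
\]
Since $N/L\ge cN\sqrt{\beta p}\ge c\sqrt{mn\beta}$, the claim follows from \eqref{prod}.

Now let $\beta>p/100$. Among any $\lceil1/\beta\rceil$ consecutive integers there is an $L$ with $\|L\beta\|\ge1/4$. Indeed, the numbers $L\beta$ advance in steps of at most $1/2$ over a distance of at least $1-\beta\ge1/2$. So we can choose such an $L$ in $[1/p,102/p]$. Then $P^*(D=1)\ge Lpq^{2L}\ge c$, because $q^{1/p}\ge1/4$ for $p\le1/2$. Thus
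\[
\E^*\sin^2(\pi\beta LDD')\ge\tfrac12P^*(D=1)^2\ge c .
\]
Since $N/L\ge m/102$, the claim again follows from \eqref{prod}. \done

Lemma \ref{blocks} gives nothing when $\theta$ is very close to an integer. There we use first differences.

\begin{lemma}\label{pairs}
Let $k$ be an integer not divisible by $2\ell$. If $|\theta-k|\le1/(12m)$, then $|\varphi(t)|\le Ce^{-cm}$.
\end{lemma}

\pf{Lemma \ref{pairs}} We may assume $N\ge6$. Put $\zeta_j=(-1)^ke^{-2\pi ikmj/N}$. The sum $\sum_{j=1}^N\zeta_j$ equals $(-1)^kN$ if $N$ divides $km$, and $0$ otherwise. If $k$ were even and $N$ divided $km$, then $2\ell$ would divide $k$. Hence $\sum_j\re\zeta_j\le0$, and at least $N/3$ indices satisfy $\re\zeta_j\le1/2$. Choose a set $J$ of $\lceil N/6-1/2\rceil$ such indices, all less than $N$ and all of the same parity. The pairs $\{j,j+1\}$, $j\in J$, are disjoint and cover at most $N/2$ positions.

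Let $j\in J$ and $\xi_j\ne\xi_{j+1}$, and put $l=\xi_1+\dots+\xi_{j-1}$. Exchanging $\xi_j$ and $\xi_{j+1}$ changes only $S_j$, which switches between $l-pj$ and $l+1-pj$. The two values of $Q$ differ by $d=2l+1-2pj$. We have $e^{i\pi kd}=\zeta_j$ and $|d|\le2m$. So the distance from $\pi\theta d$ to $2\pi\mathbb Z$ is at least $\pi/3-\pi/6$. The average of the two values of $e^{i\pi\theta Q}$ thus has modulus at most $\cos(\pi/12)$. Averaging over independent exchanges for all $j\in J$ and applying Lemma \ref{compare}, we obtain
\[
|\varphi(t)|\le C\big(1-2pq(1-\cos(\pi/12))\big)^{|J|}\le Ce^{-cm},
\]
as claimed. \done

\begin{lemma}\label{period}
For $|t|\le\pi/h$ we have $|\varphi(t)|\le C\exp(-c\sqrt{\min(|t|,m)})$.
\end{lemma}

\pf{Lemma \ref{period}} Let $k$ be an integer nearest to $\theta$, so that $|k|\le\ell$. If $k=0$, then $mn\|\theta\|=|t|/\pi$. If $\|\theta\|>1/(12m)$, then $mn\|\theta\|\ge m/12$. In both cases Lemma \ref{blocks} gives the claim. In the remaining case Lemma \ref{pairs} applies. \done

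The length $2\pi/h$ of the period is not bounded in terms of $m$, so Lemma \ref{period} cannot simply be integrated. The following lemma supplies the uniformity in $n$.

\begin{lemma}\label{integral}
If $n\ge m\ge48$, then $\int_{|t|\le\pi/h}|\varphi(t)|^{1/2}dt\le Cm^{13}$.
\end{lemma}

\pf{Lemma \ref{integral}} Define the continuous function of period one
\[
\Gamma(\alpha)=\frac1N\sup_{J,\,\beta}\Big|\sum_{j\in J}\exp\Big(2\pi i\Big[\alpha\binom j2+\beta j\Big]\Big)\Big|\le1,
\]
where $J$ runs over the intervals in $\{1,\dots,N\}$ and $\beta$ over $\mathbb R$. Fix all ranks $R_i$ except the 24 ranks $R_1,R_3,\dots,R_{47}$. This can be done in at most $\binom N{m-24}$ ways. The free ranks then range over a product of intervals. By \eqref{ranks}, the sum of $e^{i\pi\theta Q}$ over this product has modulus at most $(N\Gamma(p\theta))^{24}$. Since $\binom N{m-24}/\binom Nm\le(m/n)^{24}$ and $N\le2n$,
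\begin{equation}\label{weyl}
|\varphi(t)|\le(2m\,\Gamma(p\theta))^{24}.
\end{equation}
As $t$ runs over $[-\pi/h,\pi/h]$, the number $p\theta$ runs over an interval of integer length $2p\ell$. Also $1/h\le mN^2$. By \eqref{weyl}, it is therefore enough to prove
\begin{equation}\label{mean}
\int_0^1\Gamma(\alpha)^{12}d\alpha\le CN^{-2}.
\end{equation}

This is a standard type of estimate, and we include the argument because no logarithmic factor can be allowed. Squaring the exponential sum and summing geometric series gives $\Gamma^2\le N^{-1}\sum_{|l|<N}\min(1,(N\|\alpha l\|)^{-1})$. By the Cauchy-Schwarz inequality,
\[
\Gamma(\alpha)^4\le\frac2N\sum_{|l|<N}\min\big(1,(N\|\alpha l\|)^{-2}\big).
\]
Let $1\le R\le N$. By Dirichlet's approximation theorem there is a reduced fraction $a/b$ with $1\le b\le N^2/R$ and $|b\alpha-a|\le R/N^2\le1/b$. If $0<|l-l'|\le b/2$, then $\|\alpha(l-l')\|\ge1/(2b)$. So a run of at most $\lfloor b/2\rfloor+1$ consecutive values of $l$ contributes at most
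\[
2+2\sum_{j\ge1}\min\big(1,(2b/(Nj))^2\big)\le2+8b/N
\]
to the last sum. At most $1+4N/b$ runs are needed. Hence $\Gamma(\alpha)^4\le C(1/b+1/N+b/N^2)$, and this is at most $C_0/R$ if $b>R$, for an absolute constant $C_0\ge1$.

The set of $\alpha\in[0,1]$ with $\|b\alpha\|\le R/N^2$ for some positive integer $b\le R$ has measure at most $2R^2/N^2$. So the set $\{\alpha\in[0,1]:\Gamma^4>C_0/R\}$ has measure at most $2R^2/N^2$. This is trivially true for $R>N$ as well. Thus $\{\Gamma^4>y\}$ has measure at most $C(yN)^{-2}$ for $0<y\le1$. Integrating against $3y^2dy$ proves \eqref{mean}. \done

We turn to low frequencies. The polynomial method needs the following two facts, which hold for all $m,n\ge1$.

\begin{lemma}\label{moments}
We have $\E e^T\le9$. For each $k\ge1$ there is a real polynomial $P_k$ of total degree at most $3k$, not depending on $m$ and $n$, such that $\E T^k=P_k(1/M,1/N)$.
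\end{lemma}

\pf{Lemma \ref{moments}} Put $D_1=\sqrt m\sup|F_m-F|$ and $D_2=\sqrt n\sup|G_n-F|$. Then $T=T_c\le(\sqrt qD_1+\sqrt pD_2)^2\le D_1^2+D_2^2$. Massart's form of the Dvoretzky-Kiefer-Wolfowitz inequality \cite{Mas} states that $P(D_j>y)\le2e^{-2y^2}$ for $y>0$. So $\E e^{D_j^2}\le3$, and the first claim follows by independence.

By \eqref{ranks}, $mnNT=mK_1-NK_2+m^2(N+1)(2N+1)/6$, where $K_1=\sum R_i(R_i-1)$ and $K_2=\sum(2i-1)R_i$. Let $Z,Z'$ run over the pooled sample. Then $K_1$ counts the triples $(X_i,Z,Z')$ with $Z\le X_i$ and $Z'<X_i$. Similarly $K_2$ counts the triples $(X_i,X_j,Z)$ with $Z\le\max(X_i,X_j)$. Expand $\E K_1^aK_2^b$, and group the terms according to which observations coincide and to which sample each belongs. Each group contributes a constant times a falling factorial in $m$ times a falling factorial in $n$. So $\E K_1^aK_2^b$ is a polynomial in $(m,n)$ of degree at most $3(a+b)$.

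It follows that $\E(mnNT)^k$ is a polynomial in $(m,n)$ of degree at most $4k$. It is symmetric, so it can be written as $\sum_{i,j\ge0}e_{ij}(mn)^iN^j$. For fixed $N$, the expectation of a product of $l$ distinct $\xi_j$ is a polynomial in $m$ of degree $l$. Hence $\E Q^k$ agrees for $1\le m<N$ with a polynomial in $m$ of degree at most $2k$. Since this holds for all large $N$, we have $e_{ij}=0$ for $i>k$. Therefore
\[
\E T^k=\sum_{0\le i\le k}\sum_{j\ge0}e_{ij}\,M^{-(k-i)}N^{-(2k-i-j)} .
\]
No positive power of $N$ occurs. Otherwise the highest one would have a coefficient $g(1/M)$ with a nonzero polynomial $g$. Fixing $m$ with $g(1/m)\ne0$ and letting $n\to\infty$ would then contradict $\E e^T\le9$. So the right side is a polynomial of degree at most $k$ in $1/M$ and at most $2k$ in $1/N$. \done

\begin{lemma}\label{expand}
There are functions $\Psi_{ab}$, analytic in $\re z<1$ and real for real $z$, such that for all $r\ge1$, all $m,n\ge1$ and $\re z\le1/2$,
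\begin{equation}\label{mgf}
\Big|\Phi_{m,n}(z)-\sum_{a+b<r}\frac{\Psi_{ab}(z)}{M^aN^b}\Big|\le C_r\,\frac{(1+|z|)^{8r+2}}{M^r}.
\end{equation}
Each function $t\mapsto\Psi_{ab}(it)$ is a Schwartz function.
\end{lemma}

\pf{Lemma \ref{expand}} Write $(u,v)=(1/M,1/N)$, and let $\mathcal A$ be the set of all these points for $m,n\ge1$. The map $z=2w/(1+w)$ takes the unit disc onto $\re z<1$, where $|\Phi_{m,n}|\le9$. So
\[
\Phi_{m,n}(z)=1+\sum_{k\ge1}c_k(u,v)\,w^k,\qquad w=\frac z{2-z},
\]
with $|c_k|\le9$ on $\mathcal A$ by Cauchy's inequality. The coefficient $c_k$ is a fixed real linear combination of $\E T,\dots,\E T^k$. By Lemma \ref{moments}, it is a polynomial in $(u,v)$ of degree at most $3k$.

Following \cite{CGTV}, we pass from $\mathcal A$ to a continuous domain by Markov's inequality. We use the version of Wilhelmsen \cite{Wil}: a real polynomial $P$ of total degree $d$ on a convex body of minimal width $\eta$ satisfies $\max|\nabla P|\le4d^2\eta^{-1}\max|P|$. Consider the triangle $\Delta=\{0\le4v\le u\le\delta\}$, whose width is a fixed multiple of $\delta$. It is the image of $\{x,y\ge0,\ x+y\le\delta\}$ under the map $(x,y)\mapsto(x+y,xy/(x+y))$. This map has partial derivatives bounded by one, and it sends $(1/m,1/n)$ to $(1/M,1/N)$. For $x>0$ and $m=\lceil1/x\rceil$ we have $0\le x-1/m\le x^2$. Thus every point of $\Delta$ is at distance at most $4\delta^2$ from $\mathcal A\cap\Delta$, and
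\[
\max_\Delta|c_k|\le9+Ck^2\delta\max_\Delta|c_k| .
\]
Take $\delta=c/k^2$ with $c$ small. Then $\max_\Delta|c_k|\le18$. By repeated use of Markov's inequality, the partial derivatives of $c_k$ of order $j$ are bounded on $\Delta$ by $C_jk^{4j}$. In particular, the coefficient $c_{k,ab}$ of $u^av^b$ in $c_k$ is $O(k^{4(a+b)})$. Moreover,
\begin{equation}\label{taylor}
\Big|c_k(u,v)-\sum_{a+b<r}c_{k,ab}u^av^b\Big|\le C_r(k^4u)^r,\qquad(u,v)\in\mathcal A .
\end{equation}
For $u\le\delta$ this is Taylor's formula in $\Delta$. For $u>\delta$ we have $k^4u\ge c$, and each term on the left is separately $O((k^4u)^r)$.

Define $\Psi_{ab}(z)=I(a=b=0)+\sum_{k\ge1}c_{k,ab}w^k$. For $\re z\le1/2$,
\[
1-|w|\ge\frac{1-|w|^2}2=\frac{2(1-\re z)}{|2-z|^2}\ge\frac1{|2-z|^2}.
\]
Since $\sum_kk^{4r}|w|^k\le C_r(1-|w|)^{-4r-1}$, summation of \eqref{taylor} gives \eqref{mgf}. In the same way, $\Psi_{ab}$ has at most polynomial growth in $\re z\le1/2$.

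It remains to prove the decay. Fix $a,b$ and put $r=a+b+1$. No nonzero polynomial vanishes on $\mathcal A$, because for each $N$ there are $\lfloor N/2\rfloor$ different values of $M$. Hence there are finitely many pairs $m_j\le n_j$, with points $(u_j,v_j)\in\mathcal A$, and real weights $e_j$ such that
\[
\sum_je_ju_j^{a'}v_j^{b'}=I(a'=a,\ b'=b)\qquad\text{whenever }a'+b'<r .
\]
Multiplying both sample sizes by a positive integer $\lambda$ divides $u$ and $v$ by $\lambda$. So \eqref{mgf} gives
\[
\Psi_{ab}(it)=\lambda^{a+b}\sum_je_j\Phi_{\lambda m_j,\lambda n_j}(it)+O\big(\lambda^{-1}(1+|t|)^{8r+2}\big).
\]
Take $\lambda=\lceil(1+|t|)^d\rceil$ with any fixed $d\ge1$. Then $|t|\le\lambda m_j$, and Lemma \ref{period} bounds the sum by $Ce^{-c\sqrt{|t|}}$. Thus $g(t)=\Psi_{ab}(it)$ decreases faster than every power. By Cauchy's inequality, all derivatives of $g$ have at most polynomial growth. Now use
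\[
|g'(t)|\le\varepsilon^{-1}(|g(t)|+|g(t+\varepsilon)|)+\varepsilon\max_{[t,t+\varepsilon]}|g''|
\]
with $\varepsilon=(1+|t|)^{-d}$ and $d$ large. It shows that $g'$ also decreases faster than every power. The higher derivatives follow by induction. \done

\pf{Theorem \ref{local}} Define $f_{ab}$ by \eqref{fab}. By Lemma \ref{expand}, these are real Schwartz functions. By \eqref{mgf} and the weak convergence of $T$ to $\omega^2$, we have $f_{00}=f$; this also follows from the next proof. For $x\in\Lambda$,
\[
\frac{P(T=x)}h=\frac1{2\pi}\int_{-\pi/h}^{\pi/h}e^{-itx}\varphi(t)\,dt .
\]
Put $t_0=m^{1/(8r+11)}$, so that $t_0\le m\le\pi/h$. Apply \eqref{mgf} with $r+1$ in place of $r$. The functions $\Psi_{ab}(it)$ with $a+b=r$ are integrable, so
\[
\int_{|t|\le t_0}\Big|\varphi(t)-\sum_{a+b<r}\frac{\Psi_{ab}(it)}{M^aN^b}\Big|dt\le C_r\big(m^{-r}+m^{-r-1}t_0^{8r+11}\big)=O(m^{-r}).
\]
By Lemmas \ref{period} and \ref{integral},
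\[
\int_{t_0<|t|\le\pi/h}|\varphi(t)|\,dt\le Ce^{-c\sqrt{t_0}}\int_{|t|\le\pi/h}|\varphi(t)|^{1/2}dt\le Cm^{13}e^{-c\sqrt{t_0}}=O(m^{-r}).
\]
Finally, $\int_{|t|>t_0}|\Psi_{ab}(it)|\,dt=O(m^{-r})$ by rapid decrease. This proves \eqref{localeq} for $k=0$ and every $r$.

Now let $k\ge1$. For $|x|\le m$, use the case just proved with $r+k$ in place of $r$. The additional terms contribute $O(m^{-r})$, because each $(1+|x|)^kf_{ab}(x)$ is bounded. For $|x|>m$, we have $P(T=x)=0$ by Lemma \ref{rep}, while $(1+|x|)^kf_{ab}(x)=O(m^{-r})$. \done

\pf{Theorem \ref{coef}} We fix a rational $p\in(0,1/2]$ and let $N\to\infty$ with $m=pN$ an integer. Constants in this proof may depend on $p$. We first expand a linear rank statistic, and then recover $T$ by making its scores Gaussian.

\emph{Step 1.} Let $a_1,\dots,a_N$ be real numbers with $\sum a_j=0$ and $\max|a_j|\le1$. Put $\mu_l=N^{-1}\sum a_j^l$ and $L=M^{-1/2}\sum a_j(\xi_j-p)$. With $\psi(x)=qe^{-px}+pe^{qx}$, conditioning $P^*$ on $S_N=0$ gives the formula of Erd\H{o}s and R\'enyi \cite{ER},
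\[
\E e^{yL}=\frac{J(y)}{J(0)},\qquad J(y)=\int_{|\sigma|\le\pi\sqrt M}\ \prod_{j=1}^N\psi\Big(\frac{ya_j+i\sigma}{\sqrt M}\Big)d\sigma .
\]
Let $y$ be complex with $|y|\le1$, and let $\varepsilon>0$ be small and fixed. For $\varepsilon\sqrt M\le|\sigma|\le\pi\sqrt M$ and large $N$, each factor has modulus at most $1-c$. So this range contributes $O(e^{-cN})$. For $|\sigma|\le\varepsilon\sqrt M$, the logarithm of the integrand is
\[
\frac{y^2\mu_2-\sigma^2}2+\frac{q-p}{6\sqrt M}\Pi_3+\frac{1-6pq}{24M}\Pi_4+O\big(N^{-3/2}(1+|\sigma|)^5\big),\qquad\Pi_l=\frac1N\sum_j(ya_j+i\sigma)^l .
\]
The terms after the first are together at most $\sigma^2/4+C$ in modulus. So we may expand their exponential and integrate, with an error $O(N^{-3/2})$. The integrals of $\Pi_3$, $\Pi_4$ and $\Pi_3^2$ against the standard normal density in $\sigma$ are
\[
y^3\mu_3,\qquad y^4\mu_4-6y^2\mu_2+3,\qquad y^6\mu_3^2-9y^4\mu_2^2+18y^2\mu_2-15 .
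\]
Divide by $J(0)$, use $(q-p)^2=1-4pq$ and $pq/M=1/N$, and put $z=y^2/2$. We find
\begin{equation}\label{linear}
\E e^{yL}=e^{z\mu_2}\Big(1+\frac{(q-p)y^3\mu_3}{6\sqrt M}+\frac{U_1}M+\frac{U_2}N\Big)+O(N^{-3/2}),
\end{equation}
where
\[
U_1=\frac{z^2}6(\mu_4-3\mu_2^2)+\frac{z^3}9\mu_3^2,\qquad U_2=z\mu_2-\frac{z^2}3\mu_4-4U_1 .
\]
Write $[z^k]$ for the coefficient of $z^k$. Apply Cauchy's inequality to \eqref{linear} and use homogeneity in $(a_j)$. For each fixed $k$ and all real scores with sum zero, we obtain
\begin{equation}\label{even}
\frac{2^k\,\E L^{2k}}{(2k)!}=[z^k]\,e^{z\mu_2}\Big(1+\frac{U_1}M+\frac{U_2}N\Big)+O\big(N^{-3/2}\max_j|a_j|^{2k}\big).
\end{equation}

\emph{Step 2.} Let $W$ be a Brownian motion independent of $\xi$, and take $a_j=W(j/N)-N^{-1}\sum_lW(l/N)$. Summation by parts shows that, given $\xi$, the variable $L$ is centered normal with variance $Q/(MN)=T$. So the average over $W$ of the left side of \eqref{even} is $\E T^k/k!=[z^k]\Phi_{m,n}$.

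Put $W^\circ=W-\int_0^1W$ and $\mu_l^\circ=\int_0^1(W^\circ)^l$. Define $U_1^\circ,U_2^\circ$ by replacing $\mu_l$ with $\mu_l^\circ$. Since $\max|a_j|\le2\max_{[0,1]}|W|$, we have $\mu_l\to\mu_l^\circ$ in mean of every order.

For the leading term we need a rate. In the orthonormal system $e_l(x)=\sqrt2\cos(\pi lx)$, $l\ge1$, the process $W^\circ$ has independent normal coefficients with variances $\lambda_l=(\pi l)^{-2}$. Thus $\mu_2^\circ$ has the law of $\omega^2$. On the hyperplane $\sum a_j=0$, the vector $(a_j)$ has density proportional to $\exp(-\frac N2\sum(a_{j+1}-a_j)^2)$. Diagonalizing in the discrete cosine basis, we see that $\mu_2$ is a weighted sum of independent $\chi_1^2$ variables with weights
\[
\lambda_{l,N}=\big(2N\sin(\pi l/(2N))\big)^{-2}=\lambda_l+O(N^{-2}),\qquad1\le l<N .
\]
Its $j$th cumulant is $2^{j-1}(j-1)!\sum_l\lambda_{l,N}^j$. For $j\ge2$ this differs from the $j$th cumulant of $\mu_2^\circ$ by $O(N^{-2})$. The same holds for $j=1$, since $\E\mu_2=(1-N^{-2})/6$. Hence $\E\mu_2^k=\E(\mu_2^\circ)^k+O(N^{-2})$, and \eqref{even} yields
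\[
[z^k]\Phi_{m,n}=[z^k]\,\E\Big[e^{z\mu_2^\circ}\Big(1+\frac{U_1^\circ+pq\,U_2^\circ}M\Big)\Big]+o(1/M).
\]
By \eqref{mgf} and Cauchy's inequality, the left side also equals $[z^k](\Psi_{00}+(\Psi_{10}+pq\Psi_{01})/M)+O(M^{-2})$. Compare the two expressions for two values of $p$. By analytic continuation, for $\re z<1$,
\[
\Psi_{00}=\E e^{z\mu_2^\circ},\qquad\Psi_{10}=\E\big[e^{z\mu_2^\circ}U_1^\circ\big],\qquad\Psi_{01}=\E\big[e^{z\mu_2^\circ}U_2^\circ\big].
\]

\emph{Step 3.} It suffices to evaluate these for $z=-s^2/2$ with $s>0$. First, $\Psi_{00}=\prod_l(1+s^2\lambda_l)^{-1/2}=B^{1/2}$. Let $\tilde\E$ be expectation under the measure with density $e^{z\mu_2^\circ}/\Psi_{00}$. Under this measure $W^\circ$ is centered Gaussian with covariance $\Sigma(x,y)=\sum_{l\ge1}\gamma_le_l(x)e_l(y)$, where $\gamma_l=(\pi^2l^2+s^2)^{-1}$. With all indices running over the positive integers, put
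\[
g_1=\sum\gamma_l,\qquad g_2=\sum\gamma_l^2,\qquad g_3=\sum\gamma_l^2\gamma_{2l},\qquad g_4=\sum\gamma_j\gamma_l\gamma_{j+l}.
\]
We have $\Sigma(x,x)=g_1+2^{-1/2}\sum\gamma_le_{2l}(x)$. Also, $\int_0^1e_je_ke_l$ equals $2^{-1/2}$ if one index is the sum of the other two, and $0$ otherwise. Wick's formula gives
\begin{gather*}
\tilde\E\mu_2^\circ=g_1,\qquad\tilde\E(\mu_2^\circ)^2=g_1^2+2g_2,\qquad\tilde\E\mu_4^\circ=3\int_0^1\Sigma(x,x)^2dx=3g_1^2+\tfrac32g_2,\\
\tilde\E(\mu_3^\circ)^2=\iint\big(9\Sigma(x,x)\Sigma(x,y)\Sigma(y,y)+6\Sigma(x,y)^3\big)dx\,dy=\tfrac92g_3+9g_4 .
\end{gather*}
Therefore
\begin{equation}\label{ratio}
\frac{\Psi_{10}}{\Psi_{00}}=-\frac34z^2g_2+z^3\Big(\frac{g_3}2+g_4\Big),\qquad
\frac{\Psi_{01}+4\Psi_{10}}{\Psi_{00}}=zg_1-z^2\Big(g_1^2+\frac{g_2}2\Big).
\end{equation}
The partial fraction expansion of $\coth$ and its derivative give
\[
g_1=\frac{A-1}{2s^2},\qquad g_2=\frac{A+B^2-2}{4s^4},\qquad\sum\gamma_{2l}=\frac{A+B-2}{4s^2}.
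\]
To find $g_3$, use the identity $3s^2\gamma_l\gamma_{2l}=4\gamma_{2l}-\gamma_l$ twice. To find $g_4$, average the cube of $\sum_{l\in\mathbb Z}\gamma_le^{i\pi lx}=\cosh(s(1-|x|))/(s\sinh s)$ over $[-1,1]$. This gives $s^{-6}+6s^{-2}g_2+6g_4=s^{-6}(B^2+s^2/3)$. The results are
\[
g_3=\frac{5A+16B-3B^2-18}{36s^6},\qquad g_4=\frac{2s^2+12-9A-3B^2}{36s^6}.
\]
Substitute these into \eqref{ratio} and use $A^2=B^2+s^2$. The two ratios become $(24-2s^2-7A-8B-9B^2)/288$ and $(8-2s^2-5A-3B^2)/32$, which proves the theorem. \done

\pf{Theorem \ref{df}} All terms are bounded uniformly in $m$, $n$ and $x$, so we may assume $m\ge48$. Put $g=\sum_{a+b<r}M^{-a}N^{-b}V_{ab}$. We have $h\sum_{y\in\Lambda}(1+|y|)^{-2}\le C$. So Theorem \ref{local} with $k=2$ gives, uniformly in $x$,
\[
P(T\le x)=h\sum_{y\in\Lambda,\ y\le x}g'(y)+O(m^{-r}).
\]
By the Euler-Maclaurin formula, the first term on the right equals
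\[
\sum_{j<r}\frac{(-h)^j}{j!}\mathcal B_j\Big(\Big\{\frac{x-x_0}h\Big\}\Big)g^{(j)}(x)+O\Big(h^r\int|g^{(r+1)}|\Big).
\]
Since $h\le m^{-2}$, the remainder and all terms with $a+b+2j\ge r$ are $O(m^{-r})$. \done

\pf{Theorem \ref{sharp}} The function $K_\rho$ is affine in $\rho$ with bounded coefficients, so $\kappa$ is continuous. For imaginary $z$,
\[
\int e^{zx}dK_\rho(x)=\Psi_{10}(z)+\rho\Psi_{01}(z)-\frac z{16}\Psi_{00}(z)-\Big(\rho-\frac38\Big)z\Psi_{00}'(z).
\]
If $K_\rho$ vanished identically, the right side would vanish throughout $\re z<1$. Divide it by $\Psi_{00}$ and let $z=-s^2/2\to-\infty$. By Theorem \ref{coef} and $z\Psi_{00}'/\Psi_{00}=(1-A)/4$, the quotient is $(7-10\rho)s^2/288+O(s)$. This is not zero for $\rho\le1/4$ and large $s$. Hence $\kappa(\rho)>0$.

Put $u=1/M$, $\rho=pq$ and $v=1/N=\rho u$. By \cite{And} or \cite[Theorem 2.4]{CDS},
\[
\E T=\frac{1+v}6,\qquad45\Var T=(1+v)^2-\frac34(1+v)u .
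\]
The left side of \eqref{s1} is $\sup_x|P(T\le y(x))-V(x)|$, where
\[
y(x)=\E T+\sqrt{45\Var T}\Big(x-\frac16\Big)=x+u\Big(\frac1{16}+\Big(\rho-\frac38\Big)x\Big)+O\big(u^2(1+|x|)\big).
\]
Apply \eqref{oneterm} at $y(x)$ and expand around $x$. Since $f$, $f_{10}$ and $f_{01}$ are Schwartz functions, we get $P(T\le y(x))-V(x)=uK_\rho(x)+O(u^2)$ uniformly in $x$. This is \eqref{s1}.

The infimum in \eqref{s2} is half of the largest atom of $T$. Indeed, a continuous function has at least this error near the largest jump, and linear interpolation of the distribution function between the points of $\Lambda+h/2$ attains it. By Theorem \ref{local} with $r=1$, the largest atom is $h(\max f+O(1/m))$. This proves \eqref{s2}.

Finally, Theorem \ref{local} with $r=1$ and $k=2$ gives $\sum_{x\in\Lambda}|P(T=x)-hf(x)|\le C/m$. Also $\sum_{x\in\Lambda}|hf(x)-P(|\omega^2-x|\le h/2)|\le h\int|f'|$. Together these prove \eqref{s3}. \done

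\end{document}
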